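\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Power Laws for the Optimal Stabilizing Rate of\\ Stochastic Linear Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
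\maketitle

\begin{abstract}
This paper determines how the optimal mean-square stabilizing rate of a discrete-time linear system depends on the intensities of its i.i.d.\ multiplicative noises. For every system with $n$ states, $m$ inputs and $d$ noise channels, finitely many feedback gains achieve the optimal rate within a factor $1+\varepsilon$ at all intensities, and their number depends only on $n,m,d,\varepsilon$. Up to a factor depending only on the dimensions, the rate is a minimum of maxima of boundedly many monomials, whose exponents have denominators at most $n$. When the intensities have a common value $\sigma\to0$, the rate either vanishes identically or is asymptotic to $c\sigma^\kappa$. One fixed gain attains this asymptote, and a finite rank test gives $\kappa$. We compute $\kappa$ for generic systems with $m\le n$: it is the reciprocal of an explicit rotation number, and equals $m/n$ for one noise channel. For generic systems with one channel and coprime $m\le n$, we also obtain the leading constant in closed form. This formula holds for every moment of positive order that the noise possesses, with optimization over all causal controllers.
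\end{abstract}

\section{Introduction}

A controllable discrete-time plant can be brought to rest in finitely many steps. Without noise, there is therefore no limit on the exponential rate at which it can be stabilized. Multiplicative noise creates such a limit. A designer then needs to know how much speed a given amount of noise costs, which features of the plant set this cost, and whether the controller must be retuned whenever the noise level changes.

The effect of the noise level on stabilizability has been studied since \citet{Wonham67} and the uncertainty threshold principle of \citet{AKG77}. Subspace conditions for stabilizability at arbitrary intensities were developed by \citet{WW76,WW83}. At one given intensity, the question reduces to a linear matrix inequality \citep{BEFB94}. Explicit answers are known for special structures, such as single-input plants with a random actuator gain \citep{Elia05} and, for general moments, scalar plants \citep{RS19}. Recent work gives rank tests for the controllability of It\^o systems \citep{LW26}, describes their maximal stabilizable subspace \citep{SYZ26}, and provides Hautus tests for discrete-time systems with a backward structure \citep{Zuo26}. These last results decide qualitative properties and do not estimate the rate.

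Following the work of \citet{HSL17} on switched systems, \citet{JNW25} introduced the optimal stabilizing rate under multiplicative noise. They related it to a nonlinear matrix eigenvalue problem and bounded it numerically, one noise level at a time. They also pointed out that pole placement does not carry over to this setting, and that the rate depends on the norm placed on the random state. Their paper is the starting point of the present one.

For a fixed feedback gain, fractional powers of the noise level are expected from eigenvalue perturbation theory \citep{MBO97,ABG04}. The difficulty lies in the optimization over the gain. Semialgebraic geometry shows that the optimal rate behaves like some rational power of a small intensity. It does not identify the power, and it leaves open that good gains must vary with the intensity or become unbounded. We resolve these questions as follows.

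\begin{enumerate}
\item \textbf{Finitely many gains and a monomial law at all noise levels}

For every system, at most $N(n,m,d,\varepsilon)$ gains suffice to come within a factor $1+\varepsilon$ of the optimal mean-square rate at all intensities. Within a factor $(1+\varepsilon)n\sqrt{d+1}$, the rate is a minimum of $N$ maxima of monomials (Theorem~\ref{thm:main}). Conversely, every min--max of monomials with nonnegative rational exponents and degree at most one is, up to constant factors, the rate of some system (Theorem~\ref{thm:converse}). Our proof does not give an explicit value of $N$.

\item \textbf{Weak-noise asymptotics and a rank test}

For a common intensity $\sigma\to0$, the rate is identically zero or asymptotic to $c\sigma^\kappa$, where $\kappa\in[0,1]$ has denominator at most $n$. One gain attains both $c$ and $\kappa$ (Theorem~\ref{thm:weak}). The exponent is found from $n^3$ steps of a subspace recursion (Theorem~\ref{thm:rank}).

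\item \textbf{The generic exponent}

For generic coefficients and $m\le n$, the number $1/\kappa$ is the rotation number of an explicit circle map. With one noise channel, the rate is comparable to $\sigma^{m/n}(1+\sigma)^{1-2m/n}$ on all of $(0,\infty)$ (Theorem~\ref{thm:generic}).

\item \textbf{A closed form for general moments}

For generic systems with one channel and coprime $m\le n$, the optimal $L^p$ rate over all causal controllers is asymptotic to $(|\Delta|\delta_p^m\sigma^m)^{1/n}$ as $\sigma\to0$ (Theorem~\ref{thm:closed}). Here $0<p\le\infty$, the noise is assumed to lie in $L^p$, $\delta_p$ is its $L^p$ distance from the constants, and $\Delta$ is a coefficient of an explicit determinant.
\end{enumerate}

The main step replaces an arbitrary Lyapunov certificate by one whose gain and coordinates come from a finite list. It is a dynamic counterpart of the fact that weighted least-squares solutions stay bounded as the weights vary \citep{Stewart89,Todd90}, and of the layered least squares of \citet{VY96}. The proof works over non-archimedean ordered fields. Such fields were used by \citet{AGS20} to describe spectrahedra tropically under a genericity condition on the valuations. No such condition is imposed here.

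Section~\ref{sec:problem} defines the rates. Section~\ref{sec:monomial} establishes the monomial law, Section~\ref{sec:weak} treats weak noise, and Section~\ref{sec:generic} treats generic systems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The replacement of certificates is proved in the Appendix.

\textbf{Notations.} The Euclidean norm is $|x|$, and $|x|_P^2=x^\top Px$ for $P\succeq0$. For a random vector, $\|x\|_p=(\mathbb E|x|^p)^{1/p}$ when $0<p<\infty$, and $\|x\|_\infty$ is the essential supremum of $|x|$. The spectral radius is $\operatorname{spr}$. We write $f\asymp g$ if $f/g$ lies between two positive constants on the indicated range. A property is \emph{generic} if it holds outside a proper algebraic subset of the space of coefficient matrices.

\section{Problem Formulation}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:system}
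x_{k+1}=A_0x_k+B_0u_k+\sum_{i=1}^d\sigma_iw_{i,k}(A_ix_k+B_iu_k),\qquad x_k\in\R^n,\quad u_k\in\R^m .
\end{equation}
The vectors $w_k=(w_{1,k},\dots,w_{d,k})$ are independent copies of a vector $w$ with zero mean and identity covariance. The intensities are $\sigma=(\sigma_1,\dots,\sigma_d)\in(0,\infty)^d$, and we put $\sigma_0=1$. A \emph{system} means the list of matrices $F_i=[A_i\ B_i]$, $0\le i\le d$, which act on $z=(x,u)$. No rank or controllability assumption is made. The initial state is deterministic, and a control is admissible if each $u_k$ is a Borel function of $w_0,\dots,w_{k-1}$.

\begin{definition}
For $0<p\le\infty$ with $\|w\|_p<\infty$, the optimal $L^p$ stabilizing rate is
\[
\rho_p^*(\sigma)=\sup_{x_0\in\R^n}\ \inf_{u}\ \limsup_{k\to\infty}\|x_k\|_p^{1/k}.
\]
The optimal mean-square stabilizing rate is $\rho^*=\rho_2^*$.
\end{definition}

\noindent\textbf{Problem.} Determine the function $\sigma\mapsto\rho^*(\sigma)$ and gains that achieve it.
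\medskip

For a gain $K$, put $M_i=A_i-B_iK$ and $\cL_{K,\sigma}(P)=\sum_{i=0}^d\sigma_i^2M_i^\top PM_i$. By the mean-square Lyapunov criterion \citep[Chapter~9]{BEFB94}, the rate $\rho(K,\sigma)$ of the feedback $u=-Kx$ satisfies
\begin{equation}\label{eq:lyap}
\rho(K,\sigma)^2=\operatorname{spr}\Big(\sum_{i=0}^d\sigma_i^2M_i\otimes M_i\Big)
=\inf\{\gamma>0:\ \cL_{K,\sigma}(P)\preceq\gamma P\text{ for some }P\succ0\}.
\end{equation}
For $P\succeq0$, define the Riccati operator by
\[
x^\top\Phi(P)x=\min_u\sum_{i=0}^d\sigma_i^2|A_ix+B_iu|_P^2 .
\]
It is monotone and positively homogeneous, hence continuous at every $P\succ0$. The minimizer can be chosen linear in $x$, so $\Phi(P)=\cL_{K,\sigma}(P)$ for some $K$.

The next lemma collects preliminary facts. Its proof uses the regularization of \citet{JNW25}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[i)] $\rho^*(\sigma)=\inf_K\rho(K,\sigma)$.
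\item[ii)] There is $P_*\succeq0$ with $\Tr P_*=1$ and $\Phi(P_*)\succeq\rho^*(\sigma)^2P_*$.
\item[iii)] If $\|w\|_p<\infty$, then $\alpha_p\rho^*\le\rho_p^*\le\beta_p\rho^*$, where $\alpha_p,\beta_p>0$ depend only on $p$ and the law of $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=\inf_K\rho(K,\sigma)$ and $\tau>0$. For small $\delta>0$, the map $P\mapsto(\Phi(P)+\tau I)/\Tr(\Phi(P)+\tau I)$ sends $\{P\succeq\delta I:\Tr P=1\}$ continuously into itself. Brouwer's theorem gives $\Phi(P_\tau)+\tau I=\gamma_\tau P_\tau$, and $\gamma_\tau\ge r^2$ by \eqref{eq:lyap}. Thus
\[
\sum_i\sigma_i^2|F_iz|_{P_\tau}^2+\tau|x|^2\ge r^2|x|_{P_\tau}^2\qquad\text{for all }z=(x,u).
\]
Any limit point $P_*$ as $\tau\to0$ has trace one and satisfies $\Phi(P_*)\succeq r^2P_*$.

For vectors $y_0,\dots,y_d$ in a Euclidean space, we have
\[
\alpha_p\Big(\sum_i|y_i|^2\Big)^{1/2}\le\Big\|y_0+\sum_{i\ge1}w_{i,k}\,y_i\Big\|_p\le\beta_p\Big(\sum_i|y_i|^2\Big)^{1/2},
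\]
with $\alpha_2=\beta_2=1$. Indeed, we may take the vectors in $\R^{d+1}$, and the middle term is continuous, homogeneous, and zero only when all $y_i$ vanish. Apply this conditionally on the past, with $y_i=\sigma_iP^{1/2}F_iz_k$. The choice $P=P_*$ gives $\|x_k\|_p\ge(\alpha_pr)^k|x_0|_{P_*}$ for every admissible control. A triple $(K,P,\gamma)$ as in \eqref{eq:lyap} gives $\rho_p^*\le\beta_p\sqrt\gamma$. Hence $\alpha_pr\le\rho_p^*\le\beta_pr$, and all three statements follow.
\end{proof}

Part i) is a rate version of the equivalence of open-loop and closed-loop stabilizability \citep{NEL15}. The two rates defined by \citet{JNW25}, for $d=1$ and Gaussian noise, lie between the two sides of i), so both equal $\rho^*$. By i) and \eqref{eq:lyap}, $\rho^*$ is semialgebraic and nondecreasing in each $\sigma_i$. The proof also recovers their observation that
\begin{equation}\label{eq:eig}
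\Phi(P)=\gamma P,\quad P\succ0\qquad\Longrightarrow\qquad\rho^*=\sqrt\gamma .
\end{equation}

\section{Monomial Characterization of the Optimal Stabilizing Rate}\label{sec:monomial}

A \emph{pair} $(K,T)$ consists of a gain $K$ and an invertible $n\times n$ matrix $T$. Put $H_i=TM_iT^{-1}$. The graph of the pair has vertices $1,\dots,n$. Whenever $(H_i)_{rs}\ne0$, it has an arc from $s$ to $r$ with label $i$ and weight $\sigma_i|(H_i)_{rs}|$.

\begin{definition}
Let $\mu_{K,T}(\sigma)$ be the largest geometric mean of the weights along a simple cycle of this graph, or zero if there is no cycle. The pair \emph{certifies} $(\sigma,\gamma)$ if $\cL_{K,\sigma}(P)\preceq\gamma P$ for some $P=T^\top DT$ with $D\succ0$ diagonal.
\end{definition}

Thus $\mu_{K,T}$ is zero or a maximum of monomials
\begin{equation}\label{eq:monomial}
c\,\sigma_1^{a_1/b}\cdots\sigma_d^{a_d/b},\qquad c>0,\quad a_i\in\{0,1,2,\dots\},\quad a_1+\dots+a_d\le b\le n .
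\end{equation}
The number of these monomials is bounded in terms of $n$ and $d$. The following estimate adapts the classical comparison between Perron roots and cycle means \citep{Friedland86}.

\begin{lemma}\label{lem:cycle}
Every pair satisfies $\rho(K,\sigma)\le n\sqrt{d+1}\,\mu_{K,T}(\sigma)$. If the pair certifies $(\sigma,\gamma)$, then both $\rho(K,\sigma)$ and $\mu_{K,T}(\sigma)$ are at most $\sqrt\gamma$.
\end{lemma}

\begin{proof}
Let $\theta>\mu_{K,T}(\sigma)$ and divide all weights by $\theta$. Let $h_s$ be the largest product of these weights along a walk starting at $s$, the empty walk included. It is finite, since removing a cycle increases the product. We have $\sigma_i|(H_i)_{rs}|h_r\le\theta h_s$. With $D=\diag(h_r^2)$, each matrix $\sigma_iD^{1/2}H_iD^{-1/2}$ therefore has norm at most $n\theta$. The first claim follows from \eqref{eq:lyap}.

If the pair certifies $(\sigma,\gamma)$, then $\rho(K,\sigma)\le\sqrt\gamma$ by \eqref{eq:lyap}. The diagonal entries of $\sum_i\sigma_i^2H_i^\top DH_i\preceq\gamma D$ give $\sigma_i^2(H_i)_{rs}^2D_{rr}\le\gamma D_{ss}$. Multiplying these inequalities around a cycle bounds $\mu_{K,T}$.
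\end{proof}

The next proposition is the key step. It says that, apart from a finite choice, only the diagonal matrix $D$ needs to vary with the noise. In part ii), all intensities are equal and $\sigma$ denotes their common value.

\begin{proposition}\label{prop:key}
The following statements hold.
\begin{itemize}
\item[i)] For all $n,m,d$ and $\varepsilon>0$, there is an integer $N$ such that every system of these dimensions has $N$ pairs with the following property. Whenever $\sigma\in(0,\infty)^d$ and $\gamma>\rho^*(\sigma)^2$, one of them certifies $(\sigma,(1+\varepsilon)\gamma)$.
\item[ii)] Suppose $\rho^*(\sigma)>0$ for all $\sigma>0$. There is one pair that, for each $\varepsilon>0$, certifies $(\sigma,(1+\varepsilon)\rho^*(\sigma)^2)$ for all sufficiently small $\sigma$. There is also such a pair for all sufficiently large $\sigma$.
\end{itemize}
\end{proposition}

The proof is given in Appendix~\ref{app}. We can now state the main result.

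\begin{theorem}\label{thm:main}
For all $n,m,d$ and $\varepsilon>0$, there is $N=N(n,m,d,\varepsilon)$ such that every system \eqref{eq:system} of these dimensions has pairs $(K_1,T_1),\dots,(K_N,T_N)$ satisfying, for all $\sigma\in(0,\infty)^d$,
\begin{gather}
\rho^*(\sigma)\le\min_{j\le N}\rho(K_j,\sigma)\le(1+\varepsilon)\rho^*(\sigma),\label{eq:bank}\\
\frac1{1+\varepsilon}\min_{j\le N}\mu_{K_j,T_j}(\sigma)\le\rho^*(\sigma)\le n\sqrt{d+1}\,\min_{j\le N}\mu_{K_j,T_j}(\sigma).\label{eq:law}
\end{gather}
\end{theorem}

\begin{proof}
Take the pairs of Proposition~\ref{prop:key}~i). By Lemma~\ref{lem:cycle}, both minima are at most $\sqrt{(1+\varepsilon)\gamma}$ for every $\gamma>\rho^*(\sigma)^2$. Let $\gamma$ decrease to $\rho^*(\sigma)^2$. The two remaining inequalities follow from $\rho^*\le\rho(K_j,\cdot)\le n\sqrt{d+1}\,\mu_{K_j,T_j}$.
\end{proof}

\begin{remark}
Neither $N$ nor the factors in \eqref{eq:law} depend on the coefficients, however ill-conditioned they are. By Lemma~\ref{lem:basic}~iii), the same monomials describe $\rho_p^*$ up to the factors $\alpha_p$ and $\beta_p$. The norm can change the value of the rate, but it cannot change the exponents.
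\end{remark}

Both the minimum and the maximum in this law are needed.

\begin{theorem}\label{thm:converse}
Let $f$ be a finite minimum of finite maxima of monomials $\sigma_1^{q_1}\cdots\sigma_d^{q_d}$, with rational $q_i\ge0$ and $\sum_iq_i\le1$. Then some system \eqref{eq:system}, of suitable dimensions $n$ and $m$, has $\rho^*\asymp f$ on $(0,\infty)^d$.
\end{theorem}

\begin{proof}
By distributivity, $f$ is also a maximum of minima. The rate of a direct sum of systems with separate inputs is the maximum of their rates. So we may assume that $f=\min_{j\le J}f_j$ with distinct monomials $f_j$.

For a word $v$ over $\{0,\dots,d\}$, let $|v|$ be its length and $\sigma^v$ the product of the corresponding intensities. Choose distinct words $v_1,\dots,v_J$ of a common length $L\ge1$ with $\sigma^{v_j}=f_j^L$. Index the states by the proper suffixes of these words, including the empty word $\varnothing$. Put
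\[
\zeta_v=x_v\ \text{ for a state }v,\qquad\zeta_{v_j}=u_j\ \ (j<J),\qquad\zeta_{v_J}=x_\varnothing-\sum_{j<J}u_j,
\]
and $\zeta_v=0$ for all other words. If $J=1$, add one input that has no effect. Define $(F_iz)_v=\zeta_{iv}$.

Let $\gamma^{-L}=\sum_jf_j^{-2L}$, and let $P$ be diagonal with entries $p_v=(\sigma^v)^2\gamma^{-|v|}$. Then
\[
\sum_i\sigma_i^2|F_iz|_P^2=\gamma\sum_{v\ne\varnothing}p_vx_v^2+\gamma^{1-L}\sum_jf_j^{2L}\zeta_{v_j}^2 .
\]
The minimum of the last term subject to $\sum_j\zeta_{v_j}=x_\varnothing$ is $\gamma x_\varnothing^2$. Hence $\Phi(P)=\gamma P$, and \eqref{eq:eig} gives $\rho^*=(\sum_jf_j^{-2L})^{-1/(2L)}\asymp f$.
\end{proof}

\section{Weak-Noise Asymptotics and a Rank Test}\label{sec:weak}

In Sections~\ref{sec:weak}--\ref{sec:examples}, all intensities equal one number $\sigma>0$. Fixed ratios between them can be absorbed into the matrices. An arc, or a factor $M_i$, is called \emph{noisy} if its label is at least one.

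\begin{theorem}\label{thm:weak}
For every system, exactly one of the following statements holds.
\begin{itemize}
\item[i)] For some gain, every product of $n$ factors from $\{M_0,\dots,M_d\}$ vanishes, and $\rho^*\equiv0$.
\item[ii)] $\rho^*(\sigma)>0$ for all $\sigma>0$. Moreover, there are $c>0$, a fraction $\kappa\in[0,1]$ with denominator at most $n$, and a gain $K$ independent of $\sigma$ such that
\begin{equation}\label{eq:weak}
\lim_{\sigma\to0}\frac{\rho^*(\sigma)}{\sigma^\kappa}=\lim_{\sigma\to0}\frac{\rho(K,\sigma)}{\sigma^\kappa}=c .
\end{equation}
The same holds as $\sigma\to\infty$, with a possibly different constant, exponent and gain.
\end{itemize}
\end{theorem}

\begin{proof}
If $\rho^*$ vanishes at one point, then \eqref{eq:law} gives a pair whose graph has no cycle. This graph has no walk of length $n$, which proves i).

Otherwise, take the pair of Proposition~\ref{prop:key}~ii). Lemma~\ref{lem:cycle} gives $\rho(K,\sigma)/\rho^*(\sigma)\to1$ and $\rho^*\asymp\mu_{K,T}$ near zero. Hence $\rho^*\asymp\sigma^\kappa$, where
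\begin{equation}\label{eq:kappa}
\kappa=\text{the least proportion of noisy arcs on a simple cycle of the graph of }(K,T).
\end{equation}
The function $\rho^*(\sigma)/\sigma^\kappa$ is semialgebraic, so it is monotone near zero \citep{BCR98}. It therefore has a finite positive limit. The argument at infinity is the same, with the greatest proportion in place of the least.
\end{proof}

From now on, $\kappa$ denotes the exponent at zero. It can be found without knowing the gain. Define subspaces $V_{k,j}\subseteq\R^n$, for $k\ge0$ and $j\in\mathbb Z$, by $V_{0,j}=\R^n$ for $j\le0$, $V_{0,j}=\{0\}$ for $j\ge1$, and
\begin{equation}\label{eq:rec}
V_{k+1,j}=\big\{x:\ \exists u,\ \ A_0x+B_0u\in V_{k,j},\ \ A_ix+B_iu\in V_{k,j-1}\ (1\le i\le d)\big\}.
\end{equation}
They decrease in $j$ and equal $\R^n$ for $j\le0$. Put $J_k=\sup\{j:V_{k,j}=\R^n\}$.

\begin{theorem}\label{thm:rank}
Case i) of Theorem~\ref{thm:weak} holds if and only if $J_n>n$. In case ii),
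\begin{equation}\label{eq:J}
\kappa(k-n+1)\le J_k\le\kappa k\qquad(k\ge1).
\end{equation}
In particular, $\kappa$ is the least fraction with denominator at most $n$ that is not smaller than $J_{n^3}/n^3$.
\end{theorem}

\begin{proof}
Induction on $k$ in \eqref{eq:rec} gives two facts.
\begin{itemize}
\item[(a)] If $x\in V_{k,j}$, then $x^\top\Phi^k(I)x=O(\sigma^{2j})$ as $\sigma\to0$.
\item[(b)] Fix a gain. If $x$ is annihilated by every product of $k$ closed-loop matrices with fewer than $j$ noisy factors, then $x\in V_{k,j}$.
\end{itemize}
For (a), insert the input of \eqref{eq:rec} into the minimum defining $\Phi$. For (b), take $u=-Kx$.

In case i), fact (b) gives $J_n=\infty$. Consider case ii). Since $I\succeq P_*$, Lemma~\ref{lem:basic}~ii) gives $\Tr\Phi^k(I)\ge\rho^*(\sigma)^{2k}$. If $V_{k,j}=\R^n$, then (a) and \eqref{eq:weak} force $j\le\kappa k$. In particular, $J_n\le n$.

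Next, a walk of length $k$ in the graph of \eqref{eq:kappa} decomposes into simple cycles and a path of length at most $n-1$. It thus contains at least $\kappa(k-n+1)$ noisy arcs. Products with fewer noisy factors vanish, and (b) gives the lower bound in \eqref{eq:J}.

Finally, $0\le\kappa-J_{n^3}/n^3<n^{-2}$, while distinct fractions with denominators at most $n$ differ by at least $n^{-2}$.
\end{proof}

\begin{remark}
The space $V_{k,1}$ consists of the states that the noise-free plant can steer to zero in $k$ steps. So in case ii), $\kappa>0$ exactly when $(A_0,B_0)$ is null controllable, and then $1/\kappa$ is at most the minimal deadbeat time. One may regard $1/\kappa$ as a fractional controllability index of the noisy system.
\end{remark}

\section{Explicit Rates for Generic Systems}\label{sec:generic}

Throughout this section, $1\le m\le n$. Let $\Pi(x,u)=x$. Write a proper subspace $W\subset\R^n$ as $\ker L$, where $L$ has full row rank, and put
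\begin{equation}\label{eq:AB}
\cA(W)=\Pi\ker(LF_0),\qquad
\cB(W)=\Pi\ker\begin{bmatrix}F_0\\LF_1\\\vdots\\LF_d\end{bmatrix}.
\end{equation}
Call $W$ \emph{regular} if these two matrices, and their submatrices formed by the $m$ input columns, have maximal rank. For a matrix $H=[H_x\ H_u]$, we have $\dim\Pi\ker H=n-\rank H+\rank H_u$. Thus a regular $W$ of dimension $v$ satisfies
\begin{equation}\label{eq:dims}
\dim\cA(W)=\min\{n,v+m\},\qquad\dim\cB(W)=\max\{0,m-d(n-v)\}<n .
\end{equation}

\begin{definition}\label{def:regular}
Put $W_0=\{0\}$. If $W_k$ is regular, put $W_{k+1}=\cA(W_k)$ when $\dim W_k+m<n$, and $W_{k+1}=\cB(W_k)$ otherwise. The system is \emph{$k$-regular} if $W_0,\dots,W_{k-1}$ are all regular.
\end{definition}

\begin{lemma}\label{lem:regular}
For each $k$, being $k$-regular is generic, and some system is $k$-regular for all $k$. For a $k$-regular system, $J_k$ is the number of applications of $\cB$ in the construction of $W_k$, and
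\begin{equation}\label{eq:twolevel}
V_{k,J_k+1}=W_k,\qquad V_{k,j}=\{0\}\quad(j\ge J_k+2).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:twolevel} holds at time $k$ and that $W_k$ is regular. By \eqref{eq:rec}, the spaces $V_{k+1,j}$ equal $\R^n$ for $j\le J_k$. The following ones are $\cA(W_k)$, $\cB(W_k)$, and then $\cB(\{0\})=\{0\}$. By \eqref{eq:dims}, $\cB(W_k)=\{0\}$ and $\cA(W_k)\neq\R^n$ if $\dim W_k+m<n$, while $\cA(W_k)=\R^n$ otherwise. The second assertion follows by induction.

On the set of $k$-regular systems, all ranks used to construct $W_k$ are constant. A matrix $L$ with kernel $W_k$ can therefore be chosen as a rational function of the coefficients on a Zariski neighborhood of each point. Maximal rank is a Zariski open condition. By induction, the $k$-regular systems form a Zariski open set.

It remains to give an example. Write $z=(z_1,\dots,z_{n+m})$, set $z_r=0$ for $r\le0$, and define
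\begin{equation}\label{eq:model}
(F_0z)_r=z_{r+m},\qquad(F_iz)_r=z_{m+1-i-d(n-r)}\quad(1\le i\le d).
\end{equation}
Take $W=\{x:x_r=0\text{ for }r>v\}$. The rows of the first matrix in \eqref{eq:AB} are the coordinates $z_{v+m+1},\dots,z_{n+m}$. Those of the second are $z_{m+1-d(n-v)},\dots,z_{n+m}$, each occurring once. Hence $W$ is regular, and $\cA(W)$ and $\cB(W)$ are coordinate subspaces of the same form. This system is $k$-regular for all $k$.
\end{proof}

\subsection{The Generic Exponent}

\begin{theorem}\label{thm:generic}
Let $1\le m\le n$, and define
\[
g(\xi)=\frac nm+\lfloor\xi\rfloor+\min\{1,\ d(\xi-\lfloor\xi\rfloor)\}.
\]
A generic system is in case ii) of Theorem~\ref{thm:weak}, with
\[
\frac1\kappa=\lim_{j\to\infty}\frac{g^j(0)}j,
\]
where $g^j$ is the $j$th iterate. In particular, for $d=1$ a generic system has $\kappa=m/n$ and
\begin{equation}\label{eq:global}
\rho^*(\sigma)\asymp\sigma^{m/n}(1+\sigma)^{1-2m/n}\qquad\text{on }(0,\infty),
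\end{equation}
with constants depending on the system.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regular} and \eqref{eq:dims}, all $n^3$-regular systems have the same numbers $J_k\le k$ for $k\le n^3$. By Theorem~\ref{thm:rank}, they are in case ii) and share one exponent. It suffices to compute $\kappa=\lim_kJ_k/k$ for the system \eqref{eq:model}.

Put $\xi_j=g^j(0)$. We claim that $\dim W_k=n-m(\xi_j-k)$ whenever $J_k=j-1$. This is true for $k=0$, and it is preserved when $\cA$ is applied. The map $\cB$ is applied exactly when $0<\xi_j-k\le1$. In that case $J_{k+1}=j$, and
\[
\dim W_{k+1}=m-m\min\{1,d(\xi_j-k)\}=n-m(\xi_{j+1}-k-1).
\]
This proves the claim and shows that $J_{\lceil\xi_j\rceil}=j$. The formula for $\kappa$ follows.

For $d=1$ we have $g(\xi)=\xi+n/m$, so $\kappa=m/n$. Let $\tilde\rho^*$ be the rate of the system with $F_0$ and $F_1$ exchanged. By \eqref{eq:lyap}, $\rho^*(\sigma)=\sigma\tilde\rho^*(1/\sigma)$. Hence generically $\rho^*\asymp\sigma^{1-m/n}$ near infinity. Since $\rho^*$ is positive and nondecreasing, \eqref{eq:global} follows.
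\end{proof}

For $d\ge2$, the function $g$ lifts a circle map with a flat interval. Such maps were studied by \citet{Boyd85} and \citet{Veerman89}, and their rotation numbers lock onto rational values over intervals of parameters.

\subsection{A Closed Form for General Moments}

We now take $d=1$ and assume that $m$ and $n$ are coprime. For an $n$-regular system, \eqref{eq:dims} gives $\dim W_k=km\bmod n$. Thus $W_{n-1}=\ker L$ for an $m\times n$ matrix $L$, and $LB_0$ is invertible by regularity. Define
\begin{equation}\label{eq:K0}
K_0=(LB_0)^{-1}LA_0,\qquad
\Delta=\text{the coefficient of }\sigma^m\text{ in }\det\big(A_0-B_0K_0+\sigma(A_1-B_1K_0)\big).
\end{equation}

\begin{theorem}\label{thm:closed}
Let $d=1$, let $m\le n$ be coprime, and let the system be $n$-regular, which is a generic condition. Let $0<p\le\infty$ and $\|w\|_p<\infty$, and let $t_p$ attain $\delta_p=\min_{t\in\R}\|w-t\|_p$. Then $\Delta\ne0$ and
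\begin{equation}\label{eq:closed}
\lim_{\sigma\to0}\frac{\rho_p^*(\sigma)}{\sigma^{m/n}}=\big(|\Delta|\,\delta_p^{\,m}\big)^{1/n}.
\end{equation}
There is a matrix $\widehat K$, depending only on the system, such that the $L^p$ rate of the linear feedback $u=-(K_0+\sigma t_p\widehat K)x$ has the same asymptote.
\end{theorem}

\begin{proof}
\textbf{Step 1: Construction of a flag.}
The recursion \eqref{eq:rec} maps the family $\mathbf V_k=(V_{k,j})_j$ to $\mathbf V_{k+1}$. It preserves inclusions between families and commutes with shifts of $j$. Let $0\le l<k\le n-1$. By \eqref{eq:twolevel}, $\mathbf V_{k-l}$ is comparable under inclusion with every shift of $\mathbf V_0$. Applying the recursion $l$ times, $\mathbf V_k$ is comparable with every shift of $\mathbf V_l$. The shift that aligns $J_l$ with $J_k$ shows that $W_k$ and $W_l$ are comparable.

By coprimality, the dimensions of $W_0,\dots,W_{n-1}$ are $0,\dots,n-1$ in some order. These spaces therefore form a flag $X_0\subset\dots\subset X_{n-1}\subset X_n=\R^n$ with $\dim X_r=r$. Put
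\[
Z_r=\begin{cases}\{z:F_0z=0,\ F_1z\in X_{r+n-m}\},&0\le r\le m,\\ \{z:F_0z\in X_{r-m}\},&m\le r\le n+m.\end{cases}
\]
These spaces increase with $r$. Regularity gives $\dim Z_r=r$, and Definition~\ref{def:regular} with \eqref{eq:dims} gives $\Pi Z_r=X_r$ for $r\le n$. In particular, $Z_n=\{(x,-K_0x):x\in\R^n\}$.

Choose $f_r\in Z_r\setminus Z_{r-1}$, with $\Pi f_r=0$ for $r>n$. Use the basis $(f_r)$ for $z$ and the basis $(\Pi f_r)_{r\le n}$ for $x$. If $z$ has coordinates $\zeta$, then $\zeta_1,\dots,\zeta_n$ are the coordinates of $x$, and the others represent $u+K_0x$. By the definition of the $Z_r$, in these bases
\begin{align*}
(F_0)_{rs}&=0\quad(s<r+m),&a_r&:=(F_0)_{r,r+m}\ne0\quad(1\le r\le n),\\
(F_1)_{rs}&=0\quad(s<r+m-n),&b_r&:=(F_1)_{r,r+m-n}\ne0\quad(n-m<r\le n).
\end{align*}

\textbf{Step 2: Rescaling.}
Put $\tau=\sigma^{1/n}$ and $\zeta_s=\tau^s\eta_s$. In the coordinates $\eta$, the next state is $\tau^mR_\tau(w)\eta$, where
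\[
R_\tau(w)_{rs}=\tau^{s-r-m}(F_0)_{rs}+w\,\tau^{s-r-m+n}(F_1)_{rs}.
\]
By Step 1, this matrix is polynomial in $\tau$. Let $\pi$ be the permutation of $\{1,\dots,n\}$ with $\pi(r)\equiv r+m\pmod n$. Then
\begin{equation}\label{eq:limit}
(R_0(w)\eta)_r=\begin{cases}a_r\eta_{\pi(r)},&r\le n-m,\\ a_r\eta_{r+m}+wb_r\eta_{\pi(r)},&r>n-m.\end{cases}
\end{equation}
Set $w=1$ and set the last $m$ coordinates to zero. The determinant in \eqref{eq:K0} is then seen to be
\[
\tau^{mn}\Big(\pm\prod_{r\le n-m}a_r\prod_{r>n-m}b_r+O(\tau)\Big).
\]
So $\Delta$ is this signed product, and $\Delta\ne0$.

\textbf{Step 3: Matching bounds.}
Since $w$ is not constant, $\delta_p>0$. Put $c_r=|a_r|$ for $r\le n-m$ and $c_r=\delta_p|b_r|$ for $r>n-m$. The geometric mean $c$ of these numbers is the right side of \eqref{eq:closed}. As $\pi$ is a single cycle, there are $h_r>0$ with $h_rc_r=c\,h_{\pi(r)}$. Define
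\[
\nu(\eta)=\Big(\sum_{r\le n}|h_r\eta_r|^p\Big)^{1/p},\qquad\Theta_\tau(\eta)=\big\|\nu(R_\tau(w)\eta)\big\|_p,
\]
with a maximum in the definition of $\nu$ when $p=\infty$. By \eqref{eq:limit}, $\|(R_0(w)\eta)_r\|_p\ge c_r|\eta_{\pi(r)}|$. Hence $\Theta_0(\eta)\ge c\,\nu(\eta)$, with equality when
\begin{equation}\label{eq:fb}
a_r\eta_{r+m}=-t_pb_r\eta_{\pi(r)}\qquad(r>n-m).
\end{equation}
Also, $\Theta_0(\eta)>0$ for every nonzero $\eta\in\R^{n+m}$. The function $\Theta_\tau(\eta)$ is jointly continuous and homogeneous in $\eta$. By compactness of the unit sphere, $|\Theta_\tau/\Theta_0-1|\le\epsilon_\tau$ uniformly on $\eta\neq0$, where $\epsilon_\tau\to0$.

Let $\eta(k)$ be the rescaled trajectory. Integrating first over $w_k$ gives
\[
\|\nu(\eta(k+1))\|_p=\tau^m\|\Theta_\tau(\eta(k))\|_p .
\]
For every admissible control, this is at least $(1-\epsilon_\tau)c\tau^m\|\nu(\eta(k))\|_p$. Under \eqref{eq:fb}, it is at most $(1+\epsilon_\tau)c\tau^m\|\nu(\eta(k))\|_p$. For fixed $\tau$ we have $\nu(\eta)\asymp|x|$, so iteration proves \eqref{eq:closed}. Finally, \eqref{eq:fb} reads $\zeta_{r+m}=-\sigma t_p(b_r/a_r)\zeta_{\pi(r)}$, which is a feedback of the stated form.
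\end{proof}

For $p=2$, we have $\delta_2=1$ and $t_2=0$. The optimal mean-square rate is then asymptotic to the geometric mean of the moduli of the eigenvalues of $A_0-B_0K_0+\sigma(A_1-B_1K_0)$. With one input, the hypothesis takes a familiar form.

\begin{corollary}\label{cor:single}
Let $d=m=1$ and let $(A_0,B_0)$ be controllable. Let $M_0,M_1$ be the closed-loop matrices of its unique deadbeat gain, and suppose $\Tr(M_0^{n-1}M_1)\ne0$. If $0<p\le\infty$ and $\|w\|_p<\infty$, then
\[
\rho_p^*(\sigma)=(1+o(1))\big(\sigma\delta_p\,|\Tr(M_0^{n-1}M_1)|\big)^{1/n}\qquad(\sigma\to0).
\]
\end{corollary}

\begin{proof}
In controller canonical form, one sees that $F_0$ is surjective, that $\cA^k(\{0\})=\ker M_0^k$ has dimension $k$, and that $B_0\notin\ker M_0^{n-1}$. The matrix $M_0^{n-1}$ has range $\ker M_0$. The trace condition therefore says that $F_1$ maps the line $\ker F_0$ outside $\ker M_0^{n-1}$. So the system is $n$-regular, and \eqref{eq:K0} is the deadbeat gain. The adjugate of $M_0$ is $\pm M_0^{n-1}$, so $\Delta=\pm\Tr(M_0^{n-1}M_1)$.
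\end{proof}

\section{Examples}\label{sec:examples}

\textbf{Comparison with known formulas.}
Consider $x_{k+1}=Ax_k+(1+\sigma w_k)Bu_k$, with one input, $(A,B)$ controllable and $A$ invertible. The determinant in \eqref{eq:K0} is affine in $\sigma$, vanishes at $0$, and equals $\det A$ at $-1$. Thus $\rho_p^*$ is asymptotic to $(\sigma\delta_p|\det A|)^{1/n}$. For $p=2$ and small $\sigma$, the threshold of \citet{Elia05} gives $(\rho^*)^{2n}=(\det A)^2\sigma^2/(1+\sigma^2)$, in agreement. For $n=1$, we obtain the weak-noise limit of the control capacity formula of \citet{RS19}.

\textbf{Minimum-time deadbeat gains can have the wrong exponent.}
For $n=3$, $m=2$ and $d=1$, system \eqref{eq:model} is
\[
x_1^+=x_3,\qquad x_2^+=u_1+\sigma wx_1,\qquad x_3^+=u_2+\sigma wx_2 .
\]
Here $\Phi(\diag(p_1,p_2,p_3))=\diag(\sigma^2p_2,\sigma^2p_3,p_1)$, so \eqref{eq:eig} gives $\rho^*=\sigma^{2/3}$. The linear feedbacks that bring the noise-free plant to rest in two steps are $u=(tx_3,0)$, $t\in\R$. The squared rate of such a feedback is the positive root of $\gamma^3=t^2\sigma^2\gamma+\sigma^4$. For every $t\ne0$, its rate is thus at least $(|t|\sigma)^{1/2}$. Formula \eqref{eq:K0} selects $t=0$.

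\textbf{Several noise channels.}
For $n=5$ and $m=4$, iterating $g$ gives the generic exponents
\[
\kappa=\tfrac45\quad(d=1),\qquad\kappa=\tfrac23\quad(d=2,3),\qquad\kappa=\tfrac12\quad(d\ge4).
\]

\textbf{Dimensions with a common factor.}
The randomized experiments of \citet{JNW25} draw the coefficients from a density, with $n=4$, $m=2$ and $d=1$. By \eqref{eq:global}, almost every such system has $\rho^*(\sigma)\asymp\sqrt\sigma$ on $(0,\infty)$. Theorem~\ref{thm:closed} does not apply to these dimensions, and its coprimality assumption cannot be dropped. Indeed, the two-dimensional system $x^+=u+\sigma w\diag(2,1)x$ is $2$-regular and has $\rho^*=2\sigma$, whereas \eqref{eq:closed} would give $\sqrt2\,\sigma$.

\section{Conclusion}\label{sec:conclusion}

The optimal mean-square stabilizing rate has a finite description that is valid at all noise intensities. A bounded number of gains is nearly optimal, and a bounded number of monomials determines the rate up to a dimensional factor. Under weak noise, one gain is asymptotically optimal and a rank test gives the exponent. Two questions remain open here: an explicit bound on $N(n,m,d,\varepsilon)$, and a closed form for the generic constant when $m$ and $n$ have a common factor or $d\ge2$.

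\appendix
\section{Proof of Proposition~\ref{prop:key}}\label{app}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We place the system in an ordered field $\F$ and the intensities in a larger field $\F'$. We show that the gain and the coordinates of any certificate can be moved back into $\F$ at an infinitesimal cost. A compactness argument then yields a finite list.

\subsection*{A.1 Quadratic forms over ordered fields}

For a divisible ordered abelian group $\Gamma$, the Hahn field $\R((t^\Gamma))$ consists of the formal series $\sum_{\lambda\in\Gamma}c_\lambda t^\lambda$ with real coefficients and well-ordered support. It is ordered by the sign of the first nonzero coefficient. For $\Gamma=\{0\}$ it is $\R$. We use three standard facts.
\begin{itemize}
\item[(F1)] Every such Hahn field is real closed, and every real closed field embeds in one \citep{Kaplansky42,MR93}.
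\item[(F2)] Real closed fields admit quantifier elimination. In particular, an inclusion between them preserves the truth of first-order formulas \citep{BCR98}.
\item[(F3)] Consider a set of first-order conditions, with parameters in a real closed field. If each finite subset can be satisfied in that field, then the whole set can be satisfied in a real closed extension. This is the compactness theorem \citep{Marker02}.
\end{itemize}
By (F2), the usual facts about symmetric matrices and least squares hold over every real closed field.

Let $\F$ be a Hahn field and $\F'\supseteq\F$ a real closed field. An element of $\F'$ is \emph{finite} if its absolute value is bounded by a real number. It then differs infinitesimally from a unique real number, its standard part $\st$. In this appendix, for $a,b\in\F'$ with $b\ge0$, we write
\begin{itemize}
\item $a=O(b)$ if $|a|\le Cb$ for some real $C$;
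\item $a\lesssim b$ if $a\le(1+\delta)b$ for every real $\delta>0$;
\item $a\sim b$ if $a\lesssim b$ and $b\lesssim a$.
\end{itemize}

The first lemma is a Gram--Schmidt procedure with coefficients restricted to $\F$. Its first step is the known construction of separated bases over maximal valued fields \citep{Baur82}.

\begin{lemma}\label{lem:GS}
Let $q$ be a positive semidefinite quadratic form on $(\F')^h$, and let $f_1,\dots,f_h$ be a basis of $\F^h$. There are $e_r\in f_r+\operatorname{span}_\F(f_1,\dots,f_{r-1})$ such that
\begin{equation}\label{eq:GS}
q\Big(\sum_ra_re_r\Big)\sim\sum_ra_r^2q(e_r)\qquad\text{for all }a\in\F^h .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|\cdot\|=\sqrt q$, and let $\langle\cdot,\cdot\rangle$ be the associated bilinear form. Suppose \eqref{eq:GS} holds on $U=\operatorname{span}_\F(e_1,\dots,e_k)$, and put $x=f_{k+1}$. It suffices to find $e\in x+U$ with
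\begin{equation}\label{eq:near}
q(e)\lesssim q(e+u)\qquad\text{for all }u\in U .
\end{equation}
Indeed, \eqref{eq:near} gives $q(e\pm\delta u)\ge(1-\delta^2)q(e)$ for every real $\delta>0$. Hence $2|\langle e,u\rangle|\le\delta(q(e)+q(u))$, and so $q(e+u)\sim q(e)+q(u)$. By homogeneity, we may take $e_{k+1}=e$.

\textbf{Step 1: Minimizing the order of magnitude.}
For $u=\sum_ru_re_r\in U$, the triangle inequality gives
\[
S_u:=\{v\in U:\|x-v\|=O(\|x-u\|)\}=\{v\in U:\|v-u\|=O(\|x-u\|)\}.
\]
By the first description, the sets $S_u$ are totally ordered by inclusion. By the second and the induction hypothesis, $S_u$ is the product over $r$ of the cosets
\[
u_r+\{a\in\F:\ a\|e_r\|=O(\|x-u\|)\}.
\]
Each set in braces is a convex additive subgroup of $\F$, so it consists of all series that vanish on some initial segment of $\Gamma$. Its coset is the set of series with prescribed coefficients on that segment.

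For fixed $r$ and varying $u$, these prescriptions are compatible. Combine them, and set the coefficients outside the union of the segments to zero. The resulting support is well ordered, because any nonempty subset meets one of the segments and has its least element there. We obtain a point $u^0$ lying in every $S_u$. The vector $e'=x-u^0$ satisfies $\|e'\|=O(\|e'+u\|)$ for all $u\in U$.

\textbf{Step 2: Minimizing the leading coefficient.}
If $q(e')=0$, take $e=e'$. Otherwise, consider the real vector space $U_0=\{u\in U:\|u\|=O(\|e'\|)\}$ and the function
\[
\phi(u)=\st\big(q(e'+u)/q(e')\big),\qquad u\in U_0 .
\]
It is a real quadratic polynomial, and it is strictly positive by Step 1. It factors through the real-linear map $u\mapsto(\st(u_r\|e_r\|/\|e'\|))_{r\le k}\in\R^k$, since $\|u\|/\|e'\|$ is infinitesimal on the kernel of this map. A quadratic polynomial that is bounded below on a finite-dimensional space attains its minimum. Let $u^1$ minimize $\phi$, and put $e=e'+u^1$.

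For $u\in U_0$, the inequality $0<\phi(u^1)\le\phi(u)$ gives $q(e)\lesssim q(e'+u)$. For $u\in U\setminus U_0$, the ratio $q(e'+u)/q(e')$ is not finite, so the same relation holds. This proves \eqref{eq:near}.
\end{proof}

Call a quadratic form \emph{split} if it is a finite sum $\sum_lt_l\varphi_l^2$, where $0\le t_l\in\F'$ and the linear forms $\varphi_l$ have coefficients in $\F$. Inequalities between split forms can be tested over $\F$.

\begin{lemma}\label{lem:split}
If $q_1,q_2$ are split and $q_1\lesssim q_2$ at every point of $\F^h$, then $q_1\lesssim q_2$ at every point of $(\F')^h$.
\end{lemma}

\begin{proof}
Take a basis $(e_r)$ from Lemma~\ref{lem:GS} for $q_2$. Put $\theta_r=\sqrt{q_2(e_r)}$ and $q_0(\sum_ra_re_r)=\sum_r\theta_r^2a_r^2$. If $\theta_r=0$, then $e_r$ lies in the kernels of all three forms, and we discard it. Call $r$ and $s$ equivalent if $\theta_r\sim a\theta_s$ for some positive $a\in\F$.

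Let $q=\sum_lt_l\varphi_l^2$ be either $q_1$ or $q_2$. Its Gram matrix in the basis $(e_r/\theta_r)$ is
\[
G_{rs}=\sum_lg_{lr}g_{ls},\qquad g_{lr}=\sqrt{t_l}\,\varphi_l(e_r)/\theta_r .
\]
All $g_{lr}$ are finite, since $q(e_r)\lesssim\theta_r^2$. Suppose that $g_{lr}$ and $g_{ls}$ both have nonzero standard parts. Then the identity
\[
\frac{\theta_r}{\theta_s}=\frac{\varphi_l(e_r)}{\varphi_l(e_s)}\cdot\frac{g_{ls}}{g_{lr}}
\]
shows that $r$ and $s$ are equivalent. Hence $\st G$ is block diagonal with respect to the equivalence classes.

Within one class, write $\theta_r\sim a_r\theta$ with $a_r\in\F$. For a real vector $\xi$ supported on the class, put $y=\sum_r\xi_re_r/a_r\in\F^h$. Then
\[
\st(q(y)/\theta^2)=\xi^\top(\st G)\xi,\qquad\st(q_0(y)/\theta^2)=|\xi|^2 .
\]
It follows that $\st G\preceq I$ for $q=q_1$, and $\st G=I$ for $q=q_2$. The entries of $G-\st G$ are infinitesimal. Therefore $q_1\lesssim q_0\sim q_2$ on $(\F')^h$.
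\end{proof}

\subsection*{A.2 Descent of certificates}

Over any real closed field, call $(\sigma,\gamma)$ \emph{feasible} if its entries are positive and $\cL_{K,\sigma}(P)\preceq\gamma P$ for some $K$ and some $P\succ0$. Feasibility and certification are first-order properties.

\begin{lemma}\label{lem:descent}
Let the system have coefficients in $\F$, and let $(\sigma,\gamma)$ be feasible over $\F'$. Then one pair $(K,T)$ with entries in $\F$ certifies $(\sigma,(1+\delta)\gamma)$ over $\F'$ for every real $\delta>0$.
\end{lemma}

\begin{proof}
Put
\[
Y=\Big\{y=(y_0,\dots,y_d):\sum_iB_i^\top y_i=0\Big\},\qquad\psi(y)=\sum_iA_i^\top y_i .
\]
The space $Y$ has a basis over $\F$, and $\psi$ is defined over $\F$. For $P\succ0$, least-squares duality gives
\[
x^\top\Phi(P)x=\max_{y\in Y}\Big(2x^\top\psi(y)-\sum_i\sigma_i^{-2}|y_i|_{P^{-1}}^2\Big).
\]
Subtract $\gamma|x|_P^2$ and maximize over $x$. This shows that $\Phi(P)\preceq\gamma P$ is equivalent to
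\begin{equation}\label{eq:dual}
|\psi(y)|_{P^{-1}}^2\le\gamma\sum_i\sigma_i^{-2}|y_i|_{P^{-1}}^2\qquad\text{for all }y\in Y .
\end{equation}
No gain appears in \eqref{eq:dual}, so this inequality can be restricted to vectors over $\F$.

By feasibility, \eqref{eq:dual} holds for some $P\succ0$. Apply Lemma~\ref{lem:GS} to the form $|\cdot|_{P^{-1}}^2$. Let $T$ have rows $e_r^\top$, and put $D=\diag(|e_r|_{P^{-1}}^{-2})$ and $Q=T^\top DT$. Then $|v|_{Q^{-1}}^2\sim|v|_{P^{-1}}^2$ for all $v\in\F^n$. Consequently,
\[
|\psi(y)|_{Q^{-1}}^2\lesssim\gamma\sum_i\sigma_i^{-2}|y_i|_{Q^{-1}}^2
\]
for all $y\in Y$ with entries in $\F$. Both sides are split forms on $Y$, so Lemma~\ref{lem:split} extends the relation to $\F'$. By the equivalence above, $\Phi(Q)\preceq(1+\delta)\gamma Q$ for every real $\delta>0$.

It remains to choose the gain. The form $q(x,u)=\sum_i\sigma_i^2|A_ix+B_iu|_Q^2$ is split. Apply Lemma~\ref{lem:GS} to $q$ and the standard basis, listing the $m$ input vectors first. The first $m$ vectors of the new basis $(e'_r)$ span the input space. The last $n$ are the columns of $\left[\begin{smallmatrix}I\\-K\end{smallmatrix}\right]$ for some $K$ over $\F$. By Lemma~\ref{lem:split}, applied in both directions, \eqref{eq:GS} holds for $q$ over $\F'$. Hence, for all $x,u$ over $\F'$,
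\[
q(x,-Kx)\sim\sum_rx_r^2\,q(e'_{m+r})\lesssim q(x,u).
\]
Taking the minimizing $u$ gives $x^\top\cL_{K,\sigma}(Q)x\lesssim x^\top\Phi(Q)x\lesssim\gamma|x|_Q^2$, as required.
\end{proof}

\subsection*{A.3 Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\textbf{Part i).} We may take $\varepsilon$ rational. For a system $F=(F_0,\dots,F_d)$, let $\Psi_N(F)$ be the first-order statement:
\begin{quote}
There are $N$ pairs such that, for every feasible $(\sigma,\gamma)$, one of them certifies $(\sigma,(1+\varepsilon)\gamma)$.
\end{quote}
Over $\R$, the point $(\sigma,\gamma)$ is feasible whenever $\gamma>\rho^*(\sigma)^2$. So it suffices to find $N$ such that $\Psi_N$ holds for all real systems of the given dimensions.

Suppose that there is no such $N$. Since $\Psi_N$ implies $\Psi_{N+1}$, fact (F3) gives a system $F$ over a real closed field for which every $\Psi_N(F)$ fails. By (F1) and (F2), we may take this field to be a Hahn field $\F$.

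Now impose the following conditions on unknowns $(\sigma,\gamma)$. The first is feasibility. In addition, for each pair $(K,T)$ over $\F$, require that it does not certify $(\sigma,(1+\varepsilon)\gamma)$. Any finite number of these conditions can be met in $\F$, because all $\Psi_N(F)$ fail. By (F3), they can all be met in a real closed extension $\F'$. This contradicts Lemma~\ref{lem:descent}.

\textbf{Part ii).} Take $\F=\R$, and let $\F'$ be a real closed extension containing a positive infinitesimal $\sigma$. By (F2), the semialgebraic function $\rho^*$ extends to $\F'$, and $(\sigma,(1+\sigma)\rho^*(\sigma)^2)$ is feasible. Lemma~\ref{lem:descent} gives a real pair that certifies $(\sigma,(1+\varepsilon)\rho^*(\sigma)^2)$ for every real $\varepsilon>0$.

For fixed $\varepsilon$, the real intensities at which this pair has the stated property form a semialgebraic set. Either this set or its complement contains an interval $(0,a)$. The second alternative would persist in $\F'$ by (F2), and would exclude our infinitesimal. So the first alternative holds. For large intensities, take $1/\sigma$ infinitesimal and replace the factor $1+\sigma$ by $1+1/\sigma$.
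\end{proof}

\end{document}
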